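\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\convP}{\stackrel{P}{\to}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Partial tail correlation characterizes conditional independence of aggregated extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial tail correlation is an extreme analogue of partial correlation, but its zeros have had no interpretation as conditional independence. We give one that requires no model. Take any nonnegative regularly varying random vector with tail index $\alpha<2$ and a nonsingular tail pairwise dependence matrix, and consider the stable limit of its normalized sums. We prove that two components of the limit are conditionally independent given the others if and only if their partial tail correlation vanishes for every norm. One ellipsoidal norm drawn at random decides this almost surely. The main step is a characterization of conditional independence for sums of heavy-tailed infinitely divisible vectors with nonnegative jumps, valid for any tail index and any angular measure. We determine which graphs can occur and estimate the graph consistently. We also show that the asymptotic variance behind the existing test for partial tail correlation is zero under conditional independence, and that this test can then reject with probability tending to one.
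\end{abstract}

\section{Introduction}\label{s:int}

Two kinds of undirected graph are used to describe sparsity in multivariate extremes. The first is based on conditional independence for the exponent measure, introduced by \citet{EH} and developed in general by \citet{EIS}. The second is based on the tail pairwise dependence matrix (TPDM) of \citet{CT}. \citet{KL} and \citet{Gong} define the {\it partial tail correlation} from this matrix and join two variables when it is nonzero. The second graph needs only regular variation and is easy to estimate, but the meaning of a missing edge has remained unclear. \citet{KL} point out that their framework does not let them conclude conditional independence. \citet{Jiang} relate the zeros to $d$-separation in transformed-linear structural equation models, again without claiming conditional independence.

In this work, we identify the conditional independence that partial tail correlation measures. The classical case suggests where to look. For a non-Gaussian vector with finite variance, a zero partial correlation does not give conditional independence in the vector itself. It is, however, equivalent to conditional independence in the Gaussian limit of the normalized sums. For a nonnegative regularly varying vector $X$ with tail index $\alpha<2$, the sums have an $\alpha$-stable limit $S$, which describes accumulated losses or discharges. Writing $L$ for the indices other than $i$ and $j$, and $\rho_{ij\mid L}$ for the partial tail correlation of $X$, we prove that
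\[
S_i\ci S_j\mid S_L
\quad\Longleftrightarrow\quad
\rho_{ij\mid L}=0\ \text{ for every norm used to define the TPDM}.
\]
Moreover, for almost every single ellipsoidal norm, the zeros of the inverse TPDM are exactly the pairwise conditional independences of $S$. Thus one matrix determines the graph of $S$, although the law of $S$ has an infinite-dimensional parameter and, in general, no explicit density.

Both sides turn out to be equivalent to a geometric property: the angular measure lives on two complementary subspaces, one containing the $i$th coordinate axis and the other the $j$th. The difficult part is to derive this property from conditional independence. We do so for a class of infinitely divisible vectors much larger than the one-sided stable laws. Conditional independence of the sums makes their large deviation rate function additive, and this additivity passes to every face of the cone on which the Laplace transform is finite. We then show that, when the geometric property fails, there is a face on which the Hessian of the log-Laplace transform is tridiagonal with positive off-diagonal entries. The inverse of such a matrix has a nonzero corner entry, which contradicts additivity.

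The closest earlier work is that of \citet{EIT}. They characterize conditional independence of the {\it paths} of a L\'evy process and show that conditional independence at all fixed times implies it. They remark that it is unclear how the fixed-time property could be characterized. Our Theorem~\ref{t:ID} answers this for heavy-tailed nonnegative jumps. \citet{BEV} estimate the graph of the paths in a parametric stable model, \citet{MK} construct stable vectors from linear structural equations, and \citet{ACS} give necessary conditions for a symmetric stable process to be Markov. For maxima in place of sums, \citet{PS} show that a positive continuous density rules out nontrivial conditional independence.

Section~\ref{s:BG} reviews the background and Section~\ref{s:CI} establishes the equivalence. Section~\ref{s:G} describes the graphs that can occur. Section~\ref{s:E} examines the test of \citet{KL} and gives a consistent estimator of the graph. The proof of Theorem~\ref{t:ID} occupies Appendices~\ref{s:app} and~\ref{s:app2}.

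\section{Background}\label{s:BG}

Throughout, $p\ge3$, $[p]=\{1,\ldots,p\}$, and $e_1,\ldots,e_p$ is the standard basis of $\R^p$. The Euclidean norm is $\|\cdot\|$. For $i\ne j$ we put $L=[p]\setminus\{i,j\}$.

\subsection{Regular Variation and Aggregation}

We write $X\in RV_+^p(\alpha)$ if $X$ takes values in $\R_+^p=[0,\infty)^p$ and, for some $b(s)\to\infty$, the measures $sP[X/b(s)\in\cdot\,]$ converge vaguely on $[0,\infty]^p\setminus\{0\}$ to a nonzero measure $\nu_X$ of the form
\begin{equation}\label{e:nu}
\nu_X(dr,dw)=\alpha r^{-\alpha-1}dr\,H(dw),\qquad r=\|x\|,\quad w=x/\|x\|.
\end{equation}
The finite measure $H$ is the angular measure. We denote its support by $T$ and always assume that $T$ spans $\R^p$.

If $\alpha<2$ and $X^{(1)},X^{(2)},\ldots$ are independent copies of $X$, there are vectors $d_n$ such that
\begin{equation}\label{e:S}
\frac{X^{(1)}+\cdots+X^{(n)}-d_n}{b(n)}\Rightarrow S,
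\end{equation}
where $S$ is $\alpha$-stable with L\'evy measure $\nu_X$; see \citet{Rv} or Chapter~7 of \citet{Res}. The characteristic function of $S$ is bounded in modulus by $\exp(-c\|\theta\|^\alpha)$ with $c>0$, so $S$ has a bounded continuous density.

\subsection{Partial Tail Correlation}

The angular measure can be defined with any norm $N$. It is then the image of $N(w)^\alpha H(dw)$ under $w\mapsto w/N(w)$. Its matrix of second moments, the TPDM, is therefore
\begin{equation}\label{e:TPDM}
\Sigma_N=\int ww^\top N(w)^{\alpha-2}H(dw).
\end{equation}
Our assumption on $T$ says exactly that $\Sigma_N$ is nonsingular. \citet{KL} define the partial tail correlation through the residuals of a tail regression and express it by a Schur complement of the TPDM. An equivalent expression is
\[
\rho^N_{ij\mid L}=-\frac{\Theta_{ij}}{\sqrt{\Theta_{ii}\Theta_{jj}}},\qquad \Theta=\Sigma_N^{-1}.
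\]
For a positive definite matrix $Q$, we write $\rho^Q_{ij\mid L}$ when $N(x)=(x^\top Qx)^{1/2}$.

\section{Partial Tail Correlation and Conditional Independence}\label{s:CI}

We state the equivalence in Section~\ref{ss:main}. Its two halves are treated in Sections~\ref{ss:norm} and~\ref{ss:ID}.

\subsection{The Equivalence}\label{ss:main}

\begin{definition}
Let $A,B\subset[p]$ be disjoint. A set $T\subset\R^p$ {\it splits between $A$ and $B$} if there are subspaces with $\R^p=V_1\oplus V_2$ such that
\[
T\subset V_1\cup V_2,\qquad e_i\in V_1\ \ (i\in A),\qquad e_j\in V_2\ \ (j\in B).
\]
\end{definition}

For example, suppose that $T$ consists of the normalized columns of an invertible matrix $C$, as in a transformed-linear model with $p$ factors. Then $T$ splits between $i$ and $j$ exactly when no row of $C^{-1}$ is nonzero in both positions. In general, the restrictions of $H$ to $V_1$ and $V_2$ need not be discrete.

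\begin{theorem}\label{t:main}
Suppose that $X\in RV_+^p(\alpha)$, $0<\alpha<2$, has a nonsingular TPDM, and let $S$ be the limit in~\eqref{e:S}. For $i\ne j$, the following are equivalent.
\begin{enumerate}
\item[(a)] $S_i\ci S_j\mid S_L$.
\item[(b)] $\rho^N_{ij\mid L}=0$ for every norm $N$.
\item[(c)] $\rho^Q_{ij\mid L}=0$ for all $Q$ in a set of positive Lebesgue measure.
\item[(d)] $T$ splits between $i$ and $j$.
\end{enumerate}
Statements (b), (c) and (d) are equivalent for every $\alpha\ne2$.
\end{theorem}

Lebesgue measure refers to the space of symmetric matrices. Smaller conditioning sets are covered by applying the theorem to a subvector of $X$. The proof is completed at the end of Section~\ref{ss:ID}.

\subsection{Dependence on the Norm}\label{ss:norm}

Choose a basis $w_1,\ldots,w_p$ of $\R^p$ from $T$, and let $u_1,\ldots,u_p$ be the dual basis. Form an auxiliary graph on $[p]$ by joining $k$ and $l$ when $(u_k^\top y)(u_l^\top y)\ne0$ for some $y\in T$. Let $J_i=\{k:u_k^\top e_i\ne0\}$. The next lemma uses the shortest path argument of matroid intersection \citep{Ed}. It is related to the trek separation criterion of \citet{STD} for Gaussian models.

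\begin{lemma}\label{l:path}
(i) $T$ splits between $A$ and $B$ if and only if no component of the auxiliary graph meets both $\bigcup_{i\in A}J_i$ and $\bigcup_{j\in B}J_j$.

\noindent(ii) If $T$ does not split between $i$ and $j$, then some $p-1$ points of $T$ span a hyperplane whose normal vector has nonzero $i$th and $j$th entries.
\end{lemma}

\begin{proof}
(i) If $T$ splits, the $w_k$ fall into a basis of $V_1$ and a basis of $V_2$. No edge joins these two groups, the first contains $J_i$ for $i\in A$, and the second contains $J_j$ for $j\in B$. Conversely, let $V_1$ be spanned by the $w_k$ with $k$ in a component meeting $\bigcup_{i\in A}J_i$, and let $V_2$ be spanned by the other $w_k$.

(ii) Take a shortest path $k_0,\ldots,k_r$ from $J_i$ to $J_j$, where $r\ge0$. Let $y_s\in T$ produce the edge between $k_{s-1}$ and $k_s$. By minimality, $u_{k_t}^\top y_s=0$ for $t\notin\{s-1,s\}$, and the path meets $J_i$ only at $k_0$ and $J_j$ only at $k_r$. Consider $y_1,\ldots,y_r$ together with the $w_k$ whose index is not on the path. A vector orthogonal to all of them has the form $u=\sum_s\gamma_su_{k_s}$ with
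\[
\gamma_{s-1}\,u_{k_{s-1}}^\top y_s+\gamma_s\,u_{k_s}^\top y_s=0,\qquad 1\le s\le r.
\]
The solutions form a line, and a nonzero solution has all $\gamma_s\ne0$. Hence $u^\top e_i=\gamma_0u_{k_0}^\top e_i\ne0$ and $u^\top e_j=\gamma_ru_{k_r}^\top e_j\ne0$.
\end{proof}

\begin{proposition}\label{p:norm}
(i) Suppose that $T$ splits between $i$ and $j$. Let $g$ be positive and continuous on $T$, and let $\Theta$ be the inverse of $\int ww^\top g(w)H(dw)$. Then
\begin{equation}\label{e:deg}
\Theta_{ij}=0\qquad\text{and}\qquad(\Theta w)_i(\Theta w)_j=0\quad\text{for all }w\in T.
\end{equation}
(ii) Suppose that $T$ does not split between $i$ and $j$, and let $\beta\ne0$. Then the matrix
\[
M(Q)=\int ww^\top(w^\top Qw)^\beta H(dw)
\]
satisfies $[M(Q)^{-1}]_{ij}\ne0$ for almost every positive definite $Q$.
\end{proposition}

\begin{proof}
(i) In coordinates adapted to $V_1\oplus V_2$, the matrix and its inverse are block diagonal. Thus $x^\top\Theta y=0$ for $x\in V_1$ and $y\in V_2$, which gives~\eqref{e:deg}.

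(ii) The map $M$ is real analytic and takes values in $\cL=\spn\{ww^\top:w\in T\}$. Its derivative at the identity is
\[
M'(D)=\beta\int ww^\top(w^\top Dw)H(dw).
\]
If $M'(D)=0$, then $\beta\int(w^\top Dw)^2H(dw)=\operatorname{tr}(DM'(D))=0$, so $D$ is orthogonal to $\cL$. Hence $M'$ is a bijection of $\cL$, and the range of $M$ contains an open subset of $\cL$.

Now let $M_0\in\cL$ be the sum of $ww^\top$ over the $p-1$ points of Lemma~\ref{l:path}(ii), and let $u$ be the normal vector. The adjugate of $M_0$ is a nonzero multiple of $uu^\top$, so $[\adj M_0]_{ij}\ne0$. The polynomial $[\adj(\cdot)]_{ij}$ therefore does not vanish on any open subset of $\cL$. It follows that the real analytic function $Q\mapsto[\adj M(Q)]_{ij}$ is not identically zero, and so its zero set is null.
\end{proof}

\subsection{Sums of Infinitely Divisible Vectors}\label{ss:ID}

The remaining half does not need stability. We work under the following assumption.

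\begin{assumption}\label{a:ID}
The vector $Y$ is infinitely divisible, has no Gaussian part, and has a bounded continuous density. Its L\'evy measure $\nu$ is concentrated on $\R_+^p$, and
\begin{equation}\label{e:heavy}
\int_{\|y\|>1}e^{\theta^\top y}\nu(dy)=\infty\qquad\text{whenever}\quad\nu\{y:\theta^\top y>0\}>0.
\end{equation}
\end{assumption}

Condition~\eqref{e:heavy} says that every linear combination that can jump upward has a heavy upper tail. Let $T_\nu$ be the closure of the set of directions $y/\|y\|$ of the nonzero points in the support of $\nu$.

\begin{theorem}\label{t:ID}
Under Assumption~\ref{a:ID}, let $Y(n)$ be the sum of $n$ independent copies of $Y$. If $Y_i(n)\ci Y_j(n)\mid Y_L(n)$ for infinitely many $n$, then $T_\nu$ splits between $i$ and $j$. Conversely, if $T_\nu$ splits between $A$ and $B$, then for every $n$ the vectors $Y_A(n)$ and $Y_B(n)$ are conditionally independent given the remaining components.
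\end{theorem}

The proof is given in Appendix~\ref{s:app2}.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $\alpha\ne2$. By~\eqref{e:TPDM} and Proposition~\ref{p:norm}(i), (d) implies (b), and (b) clearly implies (c). Proposition~\ref{p:norm}(ii) with $\beta=\alpha/2-1$ shows that (c) implies (d).

For $\alpha<2$, the form~\eqref{e:nu} gives~\eqref{e:heavy}, so $S$ satisfies Assumption~\ref{a:ID} with $T_\nu=T$. The sum of $n$ copies of $S$ has the law of $n^{1/\alpha}S$ plus a constant, and hence has the same conditional independences as $S$. By Theorem~\ref{t:ID}, (a) and (d) are equivalent.
\end{proof}

\begin{remark}\label{r:alpha}
(i) Theorem~\ref{t:ID} applies at every tail index. Condition~\eqref{e:heavy} holds whenever $\nu(dr,dw)=\mu(dr)H(dw)$ and $\mu$ has a regularly varying tail. For $\alpha>2$, statement (b) thus characterizes conditional independence of all the sums of any such $Y$ satisfying Assumption~\ref{a:ID}. For $\alpha=2$, the matrix~\eqref{e:TPDM} does not depend on the norm, but $M(Q)$ with $\beta=1$ can take its place.

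\noindent(ii) Neither~\eqref{e:heavy} nor the condition on the support of $\nu$ can be omitted. Let $Z$ be positive $\frac12$-stable, let $U_1,U_2$ be L\'evy processes, all three independent, and put $Y=(U_1(Z),U_2(Z),Z)$. In every sum $Y(n)$, the first two components are independent given the third. If $U_1,U_2$ are $\frac12$-stable subordinators, then $Y$ satisfies Assumption~\ref{a:ID} except for~\eqref{e:heavy}. If they are Cauchy processes, then $Y$ is $\frac12$-stable, but its jumps fill a half-space. In both cases $\nu$ has a density, so $T_\nu$ does not split.
\end{remark}

\section{Graphical Structure}\label{s:G}

Let $G_X$ be the graph on $[p]$ that joins $i$ and $j$ when $T$ does not split between them. For $\alpha\ne2$, it is the partial tail correlation graph for almost every $Q$. For $\alpha<2$, it is also the conditional independence graph of $S$.

\begin{corollary}\label{c:graph}
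(i) Let $\alpha<2$. If $C$ separates $A$ from $B$ in $G_X$, then $S_A\ci S_B\mid S_C$.

\noindent(ii) Let $\alpha>0$. A graph on $[p]$ equals $G_X$ for some $X\in RV_+^p(\alpha)$ if and only if its edges can be covered by complete subgraphs on vertex sets $C_1,\ldots,C_p$ with $k\in C_k$ for each $k$.
\end{corollary}

\begin{proof}
(i) Enlarge $A$ and $B$ to sets $A'$ and $B'$ that partition $[p]\setminus C$ and have no edge between them. By Lemma~\ref{l:path}(i), $T$ splits between $A'$ and $B'$. Now apply Theorem~\ref{t:ID}.

(ii) The matrix with rows $u_k^\top$ is invertible, so we may order the basis to have $k\in J_k$ for all $k$. Let $C_k$ be the set of $i$ such that $J_i$ meets the component of $k$ in the auxiliary graph. By Lemma~\ref{l:path}(i), these sets are complete in $G_X$ and cover its edges.

Conversely, let $D_{ki}=1$ for $i\in C_k\setminus\{k\}$ and $D_{ki}=0$ otherwise. For small $\epsilon>0$, the matrix $(I_p-\epsilon D)^{-1}$ is nonnegative. An angular measure supported on its normalized columns gives the required graph.
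\end{proof}

Trees and cycles can therefore occur. A graph without triangles cannot have more than $p$ edges, which excludes the $2\times3$ grid. For one fixed norm, by contrast, every graph is a partial tail correlation graph. Indeed, if $D$ is its adjacency matrix, then $(I_p-\epsilon D)^{-1}$ is the square of a nonnegative symmetric matrix, and hence is a TPDM. So a zero for one prescribed norm is not sufficient in Theorem~\ref{t:main}.

We next compare with the conditional independence of \citet{EIS}. They write $i\perp j\mid L\ [\nu_X]$ if $Z_i\ci Z_j\mid Z_L$ whenever the law of $Z$ is the normalized restriction of $\nu_X$ to a product set that has positive mass and is bounded away from the origin.

\begin{corollary}\label{c:EIS}
Let $\alpha\ne2$. For almost every $Q$, $\rho^Q_{ij\mid L}=0$ implies $i\perp j\mid L\ [\nu_X]$.
\end{corollary}

\begin{proof}
By Theorem~\ref{t:main}, we may assume that $T$ splits. Suppose that $x\in V_1$ and $y\in V_2$ have $x_L=y_L$. Then $x-y=ae_i+be_j$ for some $a,b$, so $x-ae_i=y+be_j\in V_1\cap V_2=\{0\}$. In particular $x_L=0$. Thus a nonzero value of $Z_L$ reveals which subspace contains $Z$.

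Taking $y=0$ or $x=0$ also shows that $x_j$ is a linear function of $x_L$ on $V_1$, and that $y_i$ is a linear function of $y_L$ on $V_2$. Given a nonzero value of $Z_L$, one of $Z_i,Z_j$ is therefore constant. Given $Z_L=0$, we have $Z_iZ_j=0$. The product set must then exclude the value zero for one of the two coordinates, so the other is constant.
\end{proof}

The converse fails. If $H$ has a density, as in the H\"usler--Reiss model, then $T$ never splits. In that case $G_X$ is complete, however sparse the graph of \citet{EH} may be.

\section{Estimation of the Graph}\label{s:E}

Fix a norm $N$ and put $R=N(X)$ and $W=X/R$. Let $(R_l,W_l)$, $1\le l\le n$, be independent copies, and let $R_{(k)}$ be the $k$th largest radius. Let $\Gamma$ be $\Sigma_N$ divided by the total mass of the angular measure for $N$. This constant does not affect partial tail correlations. The estimator $\hat\rho_{ij\mid L}$ of \citet{KL} is the partial correlation computed from
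\[
\widehat\Gamma=\frac1k\sum_{l=1}^nW_lW_l^\top 1_{\{R_l\ge R_{(k)}\}},\qquad k\to\infty,\quad k/n\to0.
\]

\subsection{The Studentized Test}

Theorem~5.7 of \citet{KL} gives the limit $N(0,\tau^2)$ for $\sqrt k$ times the estimated partial tail covariance when $\rho_{ij\mid L}=0$. Their test statistic $z_{n,k}$ is the absolute value of this quantity divided by an estimate of $\tau$. Under that null hypothesis, $\tau^2$ is a constant multiple of the second moment of $(\Theta w)_i(\Theta w)_j$ under the angular measure.

By~\eqref{e:deg}, $\tau=0$ whenever $T$ splits. This covers every conditional independence of $S$, and also the autoregressive null hypothesis in their simulation study. The limit theorem then gives no calibration for $z_{n,k}$, and the test can fail.

\begin{proposition}
For every $\alpha>0$, there are $X\in RV_+^3(\alpha)$ and $k=k(n)$ such that $T$ splits between $1$ and $2$, the second-order Assumption~5.6 of \citet{KL} holds, and $z_{n,k}\convP\infty$.
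\end{proposition}

\begin{proof}
Use the Euclidean norm and let $P[R>r]=r^{-\alpha}$ for $r\ge1$. Given $R=r$, let $W=(e_1+e_2)/\sqrt2$ with probability $r^{-\alpha}$, and otherwise let $W$ be uniform on $\{e_1,e_2,e_3\}$. Then $X=RW$ has $T=\{e_1,e_2,e_3\}$. Take $k=\lfloor n^{3/5}\rfloor$.

On sets where the radius is bounded away from zero, the measure
\[
\frac nk\,P\big[\big(R(k/n)^{1/\alpha},W\big)\in\cdot\,\big]
\]
differs from its limit by $O(k/n)=o(k^{-1/2})$ in total variation. This implies their assumption.

Let $B_n$ count the $k$ largest observations with $W_l=(e_1+e_2)/\sqrt2$. Given $R_{(k+1)}$, it is binomial with mean $kR_{(k+1)}^{-\alpha}/2$. This mean is of order $k^2/n$ in probability, so $B_n\convP\infty$. Since $\widehat\Gamma_{13}=\widehat\Gamma_{23}=0$, the fitted regression coefficients vanish. With sums taken over the $k$ largest observations, the statistic is
\[
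z_{n,k}=\frac{\sum W_{l1}W_{l2}}{\{\sum(W_{l1}W_{l2})^2\}^{1/2}}=\sqrt{B_n}.\qedhere
\]
\end{proof}

\subsection{Consistent Recovery}

Once the division by $\hat\tau$ is dropped, the vanishing variance becomes useful: a fixed threshold makes both error probabilities tend to zero.

\begin{assumption}\label{a:2nd}
The law of $R$ is continuous, and for some $\gamma>0$,
\[
E[WW^\top\mid R>r]=\Gamma+O\big(P[R>r]^\gamma\big)\quad\text{as }r\to\infty,\qquad \sqrt k\,(k/n)^\gamma\to0.
\]
\end{assumption}

\begin{theorem}\label{t:est}
Let $\alpha\ne2$ and $c>0$, and let $\widehat G$ join $i$ and $j$ when $\sqrt k\,|\hat\rho_{ij\mid L}|>c$. For almost every $Q$, if Assumption~\ref{a:2nd} holds for the norm $(x^\top Qx)^{1/2}$, then $P[\widehat G=G_X]\to1$.
\end{theorem}

\begin{proof}
Given $R_{(k+1)}=r$, the $k$ selected angles, in random order, are independent with the law of $W$ given $R>r$. Also $R_{(k+1)}\convP\infty$, and $P[R>r]$ evaluated at $r=R_{(k+1)}$ is $O_P(k/n)$. As $W$ is bounded, $\widehat\Gamma-\Gamma=O_P(k^{-1/2})$. For almost every $Q$, all edges of $G_X$ have $\rho^Q_{ij\mid L}\ne0$. They are therefore selected with probability tending to one.

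Suppose that $i$ and $j$ are not joined, and put $\xi(w)=(\Gamma^{-1}w)_i(\Gamma^{-1}w)_j$. Expanding the inverse and using $[\Gamma^{-1}]_{ij}=0$, we obtain
\[
[\widehat\Gamma^{-1}]_{ij}=-\frac1k\sum_{l=1}^n\xi(W_l)1_{\{R_l\ge R_{(k)}\}}+O_P(k^{-1}).
\]
The conditional mean of the average is $O_P((k/n)^\gamma)=o_P(k^{-1/2})$. By~\eqref{e:deg} and weak convergence of the angles, $E[\xi(W)^2\mid R>r]\to0$, so its conditional variance is $o_P(k^{-1})$. Hence $\sqrt k\,\hat\rho_{ij\mid L}\convP0$.
\end{proof}

\section{Discussion}

For nonnegative vectors with $\alpha<2$, partial tail correlation under a generic norm describes the stable limit of the sums in the same way that partial correlation describes the Gaussian limit. The conditional independence graph of the limit can be estimated from the largest individual observations, without estimating $\alpha$ or any density.

The result has two limitations. First, splitting is a linear property. It concerns data with a common tail index on the scale on which they are added, and a nonlinear standardization of the margins need not preserve it. Second, Theorem~\ref{t:est} is a statement for a fixed law and a fixed dimension. We have not obtained a bound that turns a small partial tail correlation into approximate conditional independence.

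\appendix

\section{Preliminary Results}\label{s:app}

This section contains a geometric lemma and a local form of Cram\'er's theorem.

Let $T$ be a compact set of unit vectors in $\R_+^p$ that spans $\R^p$. We regard $\theta\in\R^p$ as the function $\theta(w)=\theta^\top w$ and set
\[
\cP=\{\theta:\theta\ge0\text{ on }T\}.
\]
This closed convex cone is pointed and spans $\R^p$. Its dual is $\cone(T)$, the set of nonnegative combinations of points of $T$. A {\it face} is a convex subcone $F$ such that $\theta,\theta'\in\cP$ and $\theta+\theta'\in F$ imply $\theta,\theta'\in F$. We call $f\ne0$ {\it extreme} if $\R_+f$ is a face, that is,
\begin{equation}\label{e:ext}
0\le\theta\le f\ \text{ on }T\quad\Longrightarrow\quad\theta\in\R_+f.
\end{equation}
We call $f$ {\it exposed} if $\R_+f=\{\theta\in\cP:\theta(x)=0\}$ for some $x\in\cone(T)$. In that case, every $\theta\in\cP$ that vanishes at the zeros of $f$ in $T$ is a multiple of $f$.

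We use the following facts from Sections~9 and~18 of \citet{Rock}. Every element of a pointed closed convex cone is a finite sum of extreme elements. Every extreme element is a limit of exposed ones, by Straszewicz's theorem. The sum of two closed convex subcones is closed. Finally, a linear image of a closed convex cone is closed if the kernel meets the cone only at zero.

\begin{lemma}\label{l:chain}
If $T$ does not split between $i$ and $j$, there are linearly independent $f_0,\ldots,f_r\in\cP$, with $r\ge0$, such that:
\begin{enumerate}
\item[(i)] $\cone(f_0,\ldots,f_r)$ is a face of $\cP$;
\item[(ii)] $f_kf_l$ vanishes identically on $T$ if and only if $|k-l|\ge2$;
\item[(iii)] $f_k(e_j)\ne0$ if and only if $k=0$, and $f_k(e_i)\ne0$ if and only if $k=r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call two points of $T\cup\{e_i,e_j\}$ adjacent if some extreme element of $\cP$ is nonzero at both. The {\it level} of a point is its graph distance from $e_j$, possibly infinite. An extreme element that is nonzero at a finite level vanishes outside two consecutive levels.

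Let $V_1$ and $V_2$ be spanned by the points of infinite and of finite level, respectively. Every extreme element vanishes on $V_1$ or on $V_2$. The extreme elements span $\R^p$, so $V_1\cap V_2=\{0\}$ and $\R^p=V_1\oplus V_2$. Since $T$ does not split, $e_i$ has a finite level, say $r+1$.

We construct extreme elements $f_r,f_{r-1},\ldots,f_0$ in this order. Put
\[
T_m=\{w\in T:f_m(w)=\cdots=f_r(w)=0\},\qquad F_m=\{\theta\in\cP:\theta=0\text{ on }T_m\}.
\]
Each $F_m$ is a face of $\cP$. We maintain two properties.
\begin{enumerate}
\item[(P1)] The function $f_m$ is nonzero at a point of level $m$ and at a point of level $m+1$. The latter point is $e_i$ if $m=r$, and is a point of $T$ where $f_{m+1}>0$ if $m<r$.
\item[(P2)] $F_m=G_m+\cdots+G_r$, where $G_k\subset\cP$ is a convex cone containing $f_k$. All elements of $G_k$ vanish on the levels above $k+1$, and no nonzero element of $\spn G_k$ vanishes identically on level $k+1$.
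\end{enumerate}
Property (P2) has the following consequence. If $z_k\in\spn G_k$ for $m\le k\le r$, and $l$ is the largest index with $z_l\ne0$, then
\begin{equation}\label{e:tri}
z_m+\cdots+z_r\ \text{ is nonzero somewhere on level }l+1.
\end{equation}

\medskip
\noindent{\it The first element.} Some extreme element is nonzero at $e_i$ and at a point of level $r$. This is an open condition, so some exposed element $f_r$ satisfies it. Then $F_r=\R_+f_r$, and (P1) and (P2) hold with $G_r=F_r$.

\medskip
\noindent{\it Restriction to $T_{m+1}$.} Let $0\le m<r$, and suppose that $f_r,\ldots,f_{m+1}$ have been constructed. By (P1), these functions vanish on the levels $\le m$. Define
\[
E=\{\theta\in\cP:\theta=0\text{ on the levels above }m+1\}.
\]
This closed cone contains every extreme element that is nonzero at a level $\le m$, so $E\ne\{0\}$. By~\eqref{e:tri}, $E\cap F_{m+1}=\{0\}$. In particular $T_{m+1}$ is not empty. Let $U=\spn T_{m+1}$, and let $\pi\theta$ denote the restriction of $\theta$ to $U$.

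We claim that $U$ contains all points of level $\le m$. Only $e_j$ needs an argument. Take $x$ in the relative interior of $\cone(T_{m+1})$. An element of $\cP$ that vanishes at $x$ belongs to $F_{m+1}$, so $\theta(x)\ge c\|\theta\|$ on $E$ for some $c>0$. Every extreme element either lies in $E$ or vanishes at $e_j$. Hence $x+\epsilon e_j\in\cone(T)$ for small $\epsilon>0$. The functions $f_{m+1},\ldots,f_r$ vanish at this point, so it lies in $\cone(T_{m+1})$. Thus $e_j\in U$.

Let $\cP'$ be the cone of linear functions on $U$ that are nonnegative on $T_{m+1}$. Let $Z\subset\cP'$ consist of those that vanish on the levels $\le m$. The dual cone of $\pi\cP$ is $U\cap\cone(T)=\cone(T_{m+1})$, so $\cP'$ is the closure of $\pi\cP$. Decomposing into extreme elements gives $\pi\cP\subset\pi E+Z$. The right-hand side is closed because $E\cap F_{m+1}=\{0\}$. Therefore
\[
\cP'=\pi E+Z.
\]
It follows that every extreme element $\psi$ of $\cP'$ outside $Z$ lies in $\pi\cP$. Decomposing a preimage shows that $\psi=\pi f$ for an extreme element $f$ of $\cP$. We call $f$ a lift of $\psi$.

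\medskip
\noindent{\it The next element.} We show that some exposed $\psi\in\cP'\setminus Z$ has a lift that is nonzero somewhere on $T\setminus T_{m+1}$. Suppose not, and let
\[
D=\{\theta\in\cP:\theta=0\text{ on }T\setminus T_{m+1}\}.
\]
The map $\pi$ is injective on $\spn D$, so $\pi D+Z$ is a closed convex cone. It contains all exposed elements of $\cP'$, and hence equals $\cP'$.

By (P1), $f_{m+1}$ is nonzero at a point $w$ of level $m+1$. Since $1\le m+1\le r$, this point is neither $e_i$ nor $e_j$, so $w\in T\setminus T_{m+1}$. By the definition of levels, some extreme $g\in\cP$ is nonzero at $w$ and at a point of level $m$. Write $\pi g=\pi\theta+\psi_0$ with $\theta\in D$ and $\psi_0\in Z$. Then $\theta\ne0$, because $\pi g\notin Z$. Also $0\le\theta\le g$, both on $T_{m+1}$ and on the rest of $T$. By~\eqref{e:ext}, $g$ is a multiple of $\theta$. This contradicts $g(w)\ne0=\theta(w)$.

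Let $f_m$ be such a lift, and let $w'\in T\setminus T_{m+1}$ satisfy $f_m(w')>0$. The level of $w'$ is at least $m+1$, and $f_m$ is also nonzero at a level $\le m$. So these two levels are $m+1$ and $m$. Among $f_{m+1},\ldots,f_r$, only $f_{m+1}$ can be nonzero on level $m+1$. Hence $f_{m+1}(w')>0$, which proves (P1).

For (P2), put $G_m=F_m\cap E$. Since $\pi f_m$ is exposed in $\cP'$, we have $\pi F_m=\R_+\pi f_m$. An extreme element in $F_m$ thus either lies in $F_{m+1}$, or is nonzero on level $m$ and lies in $E$. Hence $F_m=G_m+F_{m+1}$.

Now let $z\in\spn G_m$ vanish on level $m+1$. Then $z=0$ on $T\setminus T_{m+1}$, and $\pi z=\lambda\pi f_m$ for some $\lambda\in\R$. If $\lambda\ne0$, then $z\ne0$ and $0\le z/\lambda\le f_m$ on $T$. By~\eqref{e:ext}, $z$ is a nonzero multiple of $f_m$, contradicting $z(w')=0$. So $\lambda=0$, and $z$ vanishes on $T$. Thus $z=0$, which proves (P2).

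\medskip
\noindent{\it Conclusion.} By~\eqref{e:tri}, the spans of $G_0,\ldots,G_r$ are linearly independent. Each $f_k$ is extreme in $G_k$, so $\cone(f_0,\ldots,f_r)$ is a face of $F_0=G_0+\cdots+G_r$, and therefore of $\cP$. Statements (ii) and (iii) follow from (P1), because $f_k$ vanishes outside the levels $k$ and $k+1$.
\end{proof}

From now on, let $Y$ satisfy Assumption~\ref{a:ID} and take $T=T_\nu$. This set spans $\R^p$ because $Y$ has a density and no Gaussian part. By~\eqref{e:heavy} and Theorem~25.17 of \citet{Sato}, the function $\kappa(\theta)=\log E[e^{-\theta^\top Y}]$ is finite exactly on $\cP$. For some $d\in\R^p$, it is given there by
\begin{equation}\label{e:LK}
\kappa(\theta)=\theta^\top d+\int\big(e^{-\theta^\top y}-1+\theta^\top y\,1_{\{\|y\|\le1\}}\big)\nu(dy).
\end{equation}
For a face $F$ of $\cP$, define
\[
I_F(x)=\sup_{\theta\in F}\{-\theta^\top x-\kappa(\theta)\}\ge0,\qquad\Omega_F=\operatorname{int}\{x:I_F(x)<\infty\}.
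\]
Then $I_\cP$ is the Cram\'er rate function of $Y$. Let $h_n$ be the continuous density of $Y(n)$.

\begin{lemma}\label{l:LD}
The set $\Omega_\cP$ is nonempty, and $n^{-1}\log h_n(nx)\to-I_\cP(x)$ for every $x\in\Omega_\cP$.
\end{lemma}

\begin{proof}
Let $\theta\in\cP$. The inequality $2e^{-\theta^\top x}\le e^{-2\theta^\top y}+e^{-2\theta^\top(x-y)}$ gives $e^{-\theta^\top x}h_2(x)\le\|h_1\|_\infty e^{\kappa(2\theta)}$. After further convolutions,
\[
e^{-\theta^\top x}h_n(x)\le\|h_1\|_\infty e^{\kappa(2\theta)+(n-2)\kappa(\theta)}.
\]
Hence $\limsup n^{-1}\log h_n(nx)\le-I_\cP(x)$ for every $x$.

Choose a ball $B(x_0,3\eta)$ on which $h_1$ is bounded away from zero. For $y\in B(x_0,\eta)$, restrict the convolution integral for $h_m(my)$ to paths whose $l$th partial sum lies in $B(ly,\eta)$ for all $l<m$. This gives $h_m(my)\ge e^{-Cm}$, with $C$ independent of $m$ and $y$. By the upper bound, $B(x_0,\eta)\subset\Omega_\cP$.

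Let $x\in\Omega_\cP$ and $0<\delta<1$. Put $m=\lceil\delta n\rceil$ and $x_\delta=(x-\delta x_0)/(1-\delta)$. For large $n$,
\[
h_n(nx)=E\big[h_m\big(nx-Y(n-m)\big)\big]\ge e^{-Cm}\,P\Big[\frac{Y(n-m)}{n-m}\in B(x_\delta,\delta\eta/2)\Big].
\]
Cram\'er's lower bound for open sets holds without moment conditions \citep[Corollary~6.1.6]{DZ}. It yields
\[
\liminf n^{-1}\log h_n(nx)\ge-C\delta-(1-\delta)I_\cP(x_\delta).
\]
Let $\delta\to0$ and use the continuity of the convex function $I_\cP$ on $\Omega_\cP$.
\end{proof}

\section{Proof of Theorem~\ref{t:ID}}\label{s:app2}

Suppose first that $T_\nu$ splits between $A$ and $B$, and let $\Pi_1,\Pi_2$ be the projections associated with $V_1\oplus V_2$. The L\'evy measure is concentrated on $V_1\cup V_2$ and there is no Gaussian part, so $\Pi_1Y(n)$ and $\Pi_2Y(n)$ are independent. The density of $Y(n)$ is thus a function of $\Pi_1x$ times a function of $\Pi_2x$. The first factor does not involve $x_B$ and the second does not involve $x_A$. This proves the conditional independence.

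Now suppose that $Y_i(n)\ci Y_j(n)\mid Y_L(n)$ for infinitely many $n$. Call a face $F$ {\it additive} if
\begin{equation}\label{e:add}
I_F(x)+I_F(x+ae_i+be_j)=I_F(x+ae_i)+I_F(x+be_j)
\end{equation}
whenever the four points lie in $\Omega_F$. We show that every face is additive, and then that the face of Lemma~\ref{l:chain} is not.

\medskip
\noindent{\it The whole cone.} For each $n$ at which conditional independence holds,
\[
h_n(x)\,h_n(x+ae_i+be_j)=h_n(x+ae_i)\,h_n(x+be_j)
\]
for almost all $(x,a,b)$, and hence for all $(x,a,b)$ by continuity. Evaluate this at $(nx,na,nb)$, take logarithms and divide by $n$. Lemma~\ref{l:LD} shows that $\cP$ is additive.

\medskip
\noindent{\it Passage to faces.} Let $F$ be additive, let $y\in\R^p$ satisfy $\theta^\top y\ge0$ for all $\theta\in F$, and put $F'=\{\theta\in F:\theta^\top y=0\}$. The function $s\mapsto I_F(x+sy)$ is nonincreasing, so
\[
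J(x)=\lim_{s\to\infty}I_F(x+sy)=\inf_{s\in\R}I_F(x+sy)
\]
is convex and nonnegative. The function equal to $\kappa$ on $F$ and to $+\infty$ elsewhere is convex and lower semicontinuous. By convex duality,
\[
\sup_x\{-\theta^\top x-J(x)\}=\sup_{z,s}\{-\theta^\top z-I_F(z)+s\,\theta^\top y\}
=\begin{cases}\kappa(\theta),&\theta\in F',\\+\infty,&\theta\notin F'.\end{cases}
\]
Hence $I_{F'}$ is the lower semicontinuous hull of $J$. The sets where the two functions are finite therefore have the same interior, and the functions agree there \citep[Theorems~7.4 and~12.2]{Rock}.

The function $J$ is finite exactly on $\{I_F<\infty\}+\R y$, and $\Omega_F\supset\Omega_\cP$ is nonempty. So $\Omega_{F'}=\Omega_F+\R y$. Since $\Omega_F+\R_+y\subset\Omega_F$, any four points of $\Omega_{F'}$ lie in $\Omega_F$ after translation by $sy$ with $s$ large. Apply~\eqref{e:add} to the translated points and let $s\to\infty$. This shows that $F'$ is additive.

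By the supporting hyperplane theorem, every proper face of $F$ lies in a proper face of the form $F'$. By induction on the dimension, every face of $\cP$ is additive.

\medskip
\noindent{\it The tridiagonal face.} Assume that $T_\nu$ does not split between $i$ and $j$. Let $F=\cone(f_0,\ldots,f_r)$ be the face from Lemma~\ref{l:chain}, and put $\tilde\kappa(\lambda)=\kappa(\sum_k\lambda_kf_k)$. Then
\[
I_F(x)=\tilde I\big(f_0(x),\ldots,f_r(x)\big),\qquad\tilde I(z)=\sup_{\lambda\in\R_+^{r+1}}\{-\lambda^\top z-\tilde\kappa(\lambda)\}.
\]
The function $\tilde\kappa$ is a log-Laplace transform that is finite on $\R_+^{r+1}$, so it is smooth in the interior. By~\eqref{e:LK}, its Hessian $\Delta$ at $\mathbf 1=(1,\ldots,1)$ has entries
\[
\Delta_{kl}=\int f_k(y)f_l(y)\,e^{-f_0(y)-\cdots-f_r(y)}\,\nu(dy).
\]
This matrix is positive definite because the $f_k$ are linearly independent and $T_\nu$ spans $\R^p$. The integrands are nonnegative and continuous on the support of $\nu$. By Lemma~\ref{l:chain}(ii), $\Delta$ is therefore tridiagonal with $\Delta_{k-1,k}>0$. Cramer's rule gives
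\[
[\Delta^{-1}]_{0r}=(-1)^r\,\frac{\Delta_{01}\Delta_{12}\cdots\Delta_{r-1,r}}{\det\Delta}\ne0,
\]
where the numerator is one if $r=0$.

Let $z^*=-\nabla\tilde\kappa(\mathbf 1)$. By the inverse function theorem, for $z$ near $z^*$ the supremum defining $\tilde I(z)$ is attained at an interior critical point that depends smoothly on $z$. Thus $\tilde I$ is finite and smooth near $z^*$, with Hessian $\Delta^{-1}$ at $z^*$. By linear independence, there is $x^*$ with $f_k(x^*)=z_k^*$ for all $k$. Then $x^*\in\Omega_F$, and Lemma~\ref{l:chain}(iii) gives
\[
\frac{\partial^2I_F}{\partial x_i\,\partial x_j}(x^*)=f_r(e_i)\,f_0(e_j)\,[\Delta^{-1}]_{0r}\ne0.
\]
This contradicts~\eqref{e:add}. Hence $T_\nu$ splits between $i$ and $j$. \qed

\begin{thebibliography}{99}\small

\bibitem[Adler et~al.(1990)]{ACS}
Adler, R.~J., S.~Cambanis, and G.~Samorodnitsky (1990). On stable Markov processes. {\it Stochastic Processes and their Applications} 34, 1--17.

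\bibitem[Br\"uck et~al.(2026)]{BEV}
Br\"uck, F., S.~Engelke, and S.~Volgushev (2026). Graph structure learning for stable processes. arXiv:2601.06264.

\bibitem[Cooley and Thibaud(2019)]{CT}
Cooley, D. and E.~Thibaud (2019). Decompositions of dependence for high-dimensional extremes. {\it Biometrika} 106, 587--604.

\bibitem[Dembo and Zeitouni(1998)]{DZ}
Dembo, A. and O.~Zeitouni (1998). {\it Large Deviations Techniques and Applications} (2nd ed.). Springer.

\bibitem[Edmonds(1970)]{Ed}
Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In {\it Combinatorial Structures and their Applications}, 69--87. Gordon and Breach.

\bibitem[Engelke and Hitz(2020)]{EH}
Engelke, S. and A.~S. Hitz (2020). Graphical models for extremes. {\it Journal of the Royal Statistical Society, Series B} 82, 871--932.

\bibitem[Engelke et~al.(2022)]{EIS}
Engelke, S., J.~Ivanovs, and K.~Strokorb (2022). Graphical models for infinite measures with applications to extremes. arXiv:2211.15769.

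\bibitem[Engelke et~al.(2024)]{EIT}
Engelke, S., J.~Ivanovs, and J.~D. Th{\o}stesen (2024). L\'evy graphical models. arXiv:2410.19952.

\bibitem[Gong et~al.(2024)]{Gong}
Gong, Y., P.~Zhong, T.~Opitz, and R.~Huser (2024). Partial tail-correlation coefficient applied to extremal-network learning. {\it Technometrics} 66, 331--346.

\bibitem[Jiang et~al.(2025)]{Jiang}
Jiang, J., J.~Richards, R.~Huser, and D.~Bolin (2025). Separation-based causal discovery for extremes. arXiv:2505.08008.

\bibitem[Kim and Lee(2022)]{KL}
Kim, M. and J.~Lee (2022). Hypothesis testing for partial tail correlation in multivariate extremes. arXiv:2210.02048.

\bibitem[Misra and Kuruoglu(2016)]{MK}
Misra, N. and E.~E. Kuruoglu (2016). Stable graphical models. {\it Journal of Machine Learning Research} 17. arXiv:1404.4351.

\bibitem[Papastathopoulos and Strokorb(2016)]{PS}
Papastathopoulos, I. and K.~Strokorb (2016). Conditional independence among max-stable laws. {\it Statistics \& Probability Letters} 108, 9--15.

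\bibitem[Resnick(2007)]{Res}
Resnick, S.~I. (2007). {\it Heavy-Tail Phenomena}. Springer.

\bibitem[Rockafellar(1970)]{Rock}
Rockafellar, R.~T. (1970). {\it Convex Analysis}. Princeton University Press.

\bibitem[Rva\v{c}eva(1962)]{Rv}
Rva\v{c}eva, E.~L. (1962). On domains of attraction of multi-dimensional distributions. {\it Selected Translations in Mathematical Statistics and Probability} 2, 183--205.

\bibitem[Sato(1999)]{Sato}
Sato, K. (1999). {\it L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

\bibitem[Sullivant et~al.(2010)]{STD}
Sullivant, S., K.~Talaska, and J.~Draisma (2010). Trek separation for Gaussian graphical models. {\it The Annals of Statistics} 38, 1665--1685.

\end{thebibliography}

\end{document}
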